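# Minimax Quantum State Tomography via Two-Round Regression Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest worst-case mean squared error (MSE) with which a $d$-dimensional state can be reconstructed from $N$ tests of rank-one projectors. For $d^2\ll N\ll d^4$ it is $(c_*+o(1))\,d/\sqrt N$, where $c_*^2=(107+51\sqrt{17})/512$ and $c_*=0.7872\ldots$. The minimum is over all adaptive measurements and all estimators, and two rounds of linear regression attain it. To the same precision, this protocol is optimal for every spectrum at once. The result extends to measurements with $D+1=o(d)$ outcomes, with $DN$ in place of $N$. Every fixed set of projectors, including mutually unbiased bases, needs asymptotically at least 1.91 times as many copies, whatever estimator is used.

---

The accuracy of quantum state tomography depends on what is measured and on how the data are processed. When nothing is known about the state, a natural score for both choices is the worst-case MSE, $\sup_\rho \mathrm E\,\mathrm{Tr}(\hat\rho-\rho)^2$. Qi *et al.* [1] bounded this quantity for linear regression estimation (LRE), in experiments that test one rank-one projector on each copy. For $M$ projectors with regression matrix $X$, their bound is
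$$
\frac{M}{4N}\mathrm{Tr}(X^\top X)^{-1}\ \ge\ \frac{d(d+1)(d^2-1)}{4N}. \tag{1}
$$
They proposed choosing the measurement set to minimize the left side. This criterion gives no information when $N\ll d^4$, since the MSE of a physical estimate never exceeds 2.

On the measurement side, 2-designs such as mutually unbiased bases give equality in (1), and they are optimal for linear reconstruction [2]. Sharp adaptive limits are known for fixed $d$ and $N\to\infty$ [3], and adaptive schemes, including adaptive LRE, reduce the infidelity in experiments [4]. For growing $d$, adaptive lower bounds are known up to constant factors for general measurements [5], for measurements with few outcomes [6], and under limits on rank or entanglement [7].

On the estimation side, projected least squares achieves the optimal rates up to logarithms [8]. For two-outcome Pauli measurements, the worst-case MSE is of order $d/\sqrt N$ up to logarithms [9]. Nonadaptive trace-norm rates without logarithms were recently obtained for classes of decaying spectra [10]. Explicit high-dimensional constants have been computed for particular estimators and states [11]. These results do not identify the minimax MSE, or a procedure attaining it, in the range where positivity of the state controls the error.

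In this Letter, we solve that problem for the measurements of [1], and more generally for measurements with $o(d)$ outcomes. A short first round finds vectors that overlap strongly with the state. A second round interferes them with random vectors and estimates a factor of $\rho$ by linear regression. We compute the resulting MSE for each spectrum and prove a matching lower bound for all adaptive protocols. We then show that no fixed measurement set attains it.

***Measurement model and risk function.*** Each of $N$ copies of $\rho$ is measured by a POVM with at most $D+1$ outcomes. The POVM may depend on earlier outcomes and on a random seed. The tests $\{P,I-P\}$ of [1] have $D=1$. Put
$$
\alpha=DN/d^2,\qquad \sigma=\alpha^{-1/2}.
$$
All limits are taken along sequences with
$$
\alpha\to\infty,\qquad \alpha/d^2\to0, \tag{2}
$$
and all error terms are uniform over states and protocols. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius or Euclidean norm. Spectra are listed in decreasing order and padded with zeros.

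For numbers $\lambda,b\ge0$, define
$$
\ell(\lambda,b)=\lambda^2(1-q^2),\qquad q=\frac{\lambda b}{1+\lambda b}.
$$
This will be the error left by an eigenvalue $\lambda$ on which a budget $b$ is spent. For a nonnegative sequence $\boldsymbol\lambda$, let
$$
V_\alpha(\boldsymbol\lambda)=\min\Big\{\sum_i\ell(\lambda_i,b_i):\ b_i\ge0,\ \sum_i b_i\le\alpha\Big\}. \tag{3}
$$
Finally, let
$$
c_*=\max_{\theta>0}\frac{\theta(1+2\theta^2)}{(1+\theta^2)^2}=\sqrt{\frac{107+51\sqrt{17}}{512}} .
$$
The maximum is attained at $\theta_*^2=(3+\sqrt{17})/4$.

**Lemma 1.**

(a) For $\beta>0$, $\ell(\lambda,\beta\lambda)\le c_*\lambda/\sqrt\beta$. Hence $V_\alpha(\boldsymbol\lambda)\le c_*\sigma(\sum_i\lambda_i)^{3/2}$.

(b) For every budget, $|V_\alpha(\boldsymbol\lambda)^{1/2}-V_\alpha(\boldsymbol\lambda')^{1/2}|\le\|\boldsymbol\lambda-\boldsymbol\lambda'\|_2$.

(c) If $T\ge0$ is random and $\mathrm ET\le t\alpha$ with $t\ge1$, then $V_\alpha(\boldsymbol\lambda)\le(t+\sigma)\,(\mathrm EV_T(\boldsymbol\lambda)+\sigma^2)$.

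(d) The maximum of $V_\alpha$ over spectra of states is $(c_*+o(1))\sigma$.

*Proof.* With $x=\lambda b$, we have $\ell=\lambda^2(1+2x)/(1+x)^2$. This gives the first claim of (a). The second follows by taking $b_i$ proportional to $\lambda_i$.

For fixed $b$, the function $\sqrt\ell$ increases with $\lambda$, while $\sqrt\ell/\lambda$ is nonincreasing and at most 1. Thus $\sqrt\ell$ is 1-Lipschitz in $\lambda$, which gives (b).

The concave envelope of $q^2=x^2/(1+x)^2$ equals $x/4$ on $[0,1]$ and $q^2$ on $[1,\infty)$. Using it in (3) defines $\bar V\le V$, which is convex and nonincreasing in the budget. Therefore $\bar V_{t\alpha}\le\mathrm EV_T$.

By moving budget between indices on the linear pieces, we find a minimizer for $\bar V_{t\alpha}$ in which at most one index has $0<\lambda_ib_i<1$. If that index has $\lambda_i\le\sigma$, set $b_i=0$. Otherwise raise $b_i$ to $1/\lambda_i\le\sigma\alpha$. This shows that $V_{(t+\sigma)\alpha}\le\bar V_{t\alpha}+\sigma^2$. Since $b\,\ell(\lambda,b)$ is nondecreasing in $b$, we also have $V_\alpha\le(t+\sigma)V_{(t+\sigma)\alpha}$. This proves (c).

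For (d), take $r=\lfloor\sqrt\alpha/\theta_*\rfloor$ equal eigenvalues. Equal budgets minimize $\bar V_\alpha$ and give $x=\alpha/r^2\to\theta_*^2>1$. Hence $V_\alpha=\bar V_\alpha=(c_*+o(1))\sigma$, which matches (a). ∎

***Two-round regression estimate.*** Assume $D=o(d)$, and set
$$
\epsilon=\Big(\frac{\max\{D,\sqrt\alpha\}}{d}\Big)^{1/10},\quad \eta=\epsilon\sigma,\quad m=\max\{D,\lceil4/\eta\rceil\},\quad R=\lceil m/\epsilon^4\rceil .
$$
Then $\epsilon\to0$ and $R=O(\epsilon^5d)$. Each measurement below has elements $v_1v_1^\dagger,\dots,v_Dv_D^\dagger$, whose outcomes we call clicks, and the remainder $I-\sum_xv_xv_x^\dagger$. For $D=1$, this is a projector test whose click is kept with probability $\|v_1\|^2$.

The first round uses $N_1=\lceil\epsilon N\rceil$ copies. Draw one Haar-random isometry $J:\mathbb C^R\to\mathbb C^d$, and let
$$
A=(d/R)\,J^\dagger\rho J .
$$
For each copy, draw Haar-random orthonormal vectors $z_1,\dots,z_D\in\mathbb C^R$ and use $v_x=Jz_x$. Record $(d/D)[(R+1)z_xz_x^\dagger-I]$ after click $x$, and zero if there is no click. The average $\tilde A$ of these records is the usual least-squares estimate for the uniform measurement [8]. It is unbiased for $A$, because a uniform unit vector $z\in\mathbb C^R$ satisfies
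$$
\mathrm E[(z^\dagger Az)\,zz^\dagger]=\frac{(\mathrm{Tr}A)I+A}{R(R+1)} . \tag{4}
$$

Write the positive part of $\tilde A-\eta I$ as $\hat A=\sum_i\hat\lambda_ie_ie_i^\dagger$. Let $b^0$ minimize (3) for $(\hat\lambda_1,\dots,\hat\lambda_m)$. For $i\le m$, put
$$
b_i=\min\{b_i^0,\alpha\hat\lambda_i/\epsilon\},\quad q_i=\frac{\hat\lambda_ib_i}{1+\hat\lambda_ib_i},\quad \kappa_i=\hat\lambda_i+2\eta,\quad \omega_i=\hat\lambda_iq_i(1-q_i).
$$
Note that $\omega_ib_i=q_i^2$. Let $F$ be the $d\times m$ matrix with columns $(\epsilon b_i/(\alpha\kappa_i))^{1/2}Je_i$, so that $\|F\|\le1$. Let $S$ be the diagonal matrix with entries $(d\alpha\omega_i/(\epsilon R))^{1/2}$.

The second round uses the remaining $N_2=N-N_1$ copies. For each copy, draw independent Haar-random orthonormal families $u_1,\dots,u_D\in\mathbb C^m$ and $w_1,\dots,w_D\in\mathbb C^d$, and use
$$
v_x=(1-\epsilon)w_x+\epsilon Fu_x .
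$$
The matrix with columns $v_x$ has norm at most 1, so this defines a POVM. After click $x$ on copy $t$, record
$$
X_t=\frac{dm}{D\epsilon(1-\epsilon)}\,w_xu_x^\dagger S .
$$
Record $X_t=0$ if there is no click. In $\mathrm EX_t$, only the interference term of $v_x^\dagger\rho v_x$ survives the average over the phase of $w_x$. We thus have the linear regression model
$$
X_t=\Theta+\text{centered noise},\qquad \Theta=\rho FS .
$$
Form the unbiased estimate of $\Theta\Theta^\dagger$,
$$
\hat\mu=\frac1{N_2(N_2-1)}\sum_{t\ne t'}X_tX_{t'}^\dagger . \tag{5}
$$
The output $\hat\rho$ is the density matrix nearest to $\hat\mu$ in Frobenius norm, as in [1]. This projection cannot increase the error. Rebuilding a positive matrix from a random compression and a few matrix–vector products is the idea of the Nyström approximation [12].

***Asymptotic properties of the estimate.*** Our main result is the following.

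**Theorem 1.** Assume (2), and let $\boldsymbol\lambda$ be the spectrum of $\rho$.

1. If $D=o(d)$, the two-round estimate satisfies, for every $\rho$,
$$\mathrm E\,\mathrm{Tr}(\hat\rho-\rho)^2\le V_\alpha(\boldsymbol\lambda)+o(\sigma).$$

2. For every adaptive protocol, every estimator and every $\rho$, the MSE at $U\rho U^\dagger$, averaged over Haar-random $U$, is at least $V_\alpha(\boldsymbol\lambda)-o(\sigma)$. With $D=d-1$, this holds for POVMs with any finite number of outcomes.

3. If $D=o(d)$, then
$$
\inf_{\text{protocol},\,\hat\rho}\ \sup_\rho\ \mathrm E\,\mathrm{Tr}(\hat\rho-\rho)^2=(c_*+o(1))\,\frac d{\sqrt{DN}} .
$$

Part 3 follows from parts 1 and 2 and Lemma 1(d).

*Proof of part 1.* We start with the first round. Let $G=(d/R)^{1/2}\rho^{1/2}J$ and $\rho'=GG^\dagger$. Then $A=G^\dagger G$ and $\mathrm E\rho'=\rho$. With $\mathbb F$ the swap operator,
$$
\mathrm E(JJ^\dagger)^{\otimes2}=\frac{R(Rd-1)I+R(d-R)\mathbb F}{d(d^2-1)} .
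$$
It follows that
$$
\mathrm E\|\rho'-\rho\|_2^2\le1/R,\qquad \mathrm{Var}(\mathrm{Tr}A)\le1/R .
$$

Fix $J$ with $\mathrm{Tr}A\le2$, and fix a unit vector $\phi\in\mathbb C^R$. For one first-round record $Y$, put $\xi=(D/d)\,\phi^\dagger Y\phi$. A uniform unit vector $z$ satisfies $\mathrm E(z^\dagger Az)^2\le8/R^2$ and $\mathrm E|\phi^\dagger z|^{2k}\le k!/R^k$. Cauchy–Schwarz therefore gives $\mathrm E|\xi|^p\le C_0^p\,p!\,D/d$ for $p\ge2$, with $C_0$ absolute. By Bernstein's inequality,
$$
\Pr\big(|\phi^\dagger(\tilde A-A)\phi|>\eta/4\big)\le2e^{-cN_1D\eta^2/d}\le2e^{-c\epsilon^3d}.
$$
Take a union bound over a $\frac14$-net of size $9^{2R}$, and recall that $R=o(\epsilon^3d)$. For large $d$, the event
$$
\mathrm{Tr}A\le2,\qquad\|\tilde A-A\|\le\eta/2 \tag{6}
$$
fails with probability at most $2/R\le\eta$. Its failure contributes $o(\sigma)$ to the MSE.

Condition on a first round satisfying (6). By Weyl's inequality, $\mathrm{Tr}\hat A\le2$ and $\hat A$ has rank at most $4/\eta\le m$. Moreover,
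$$
\|\hat A-A\|\le2\eta,\qquad\|\hat A-A\|_2^2\le2\eta(\mathrm{Tr}\hat A+\mathrm{Tr}A)\le8\eta. \tag{7}
$$
Put $\zeta=\sqrt\eta+\|\rho'-\rho\|_2$. The matrices $A$ and $\rho'$ have the same nonzero eigenvalues, so the Hoffman–Wielandt inequality gives $\|\hat{\boldsymbol\lambda}-\boldsymbol\lambda\|_2\le3\zeta$. By Lemma 1(a,b), the quantity $L=\sum_i\ell(\hat\lambda_i,b_i)$ is $O(\sigma)$ and satisfies
$$
L\le V_\alpha(\hat{\boldsymbol\lambda})+2\sqrt\epsilon\,\sigma\le\big(V_\alpha(\boldsymbol\lambda)^{1/2}+3\zeta\big)^2+o(\sigma). \tag{8}
$$

We next bound the bias. Let $C=\sum_{i\le m}(q_i^2/\kappa_i)e_ie_i^\dagger$, and identify $\mathbb C^m$ with the span of $e_1,\dots,e_m$. Then $\Theta=\rho^{1/2}GC^{1/2}$. Since $A\le\hat A+2\eta I$, we have $\|GC^{1/2}\|\le1$. Thus $H=I-GCG^\dagger$ lies between 0 and $I$, and
$$
\|\rho-\Theta\Theta^\dagger\|_2=\|H^{1/2}\rho H^{1/2}\|_2\le\|H^{1/2}\rho'H^{1/2}\|_2+\zeta=\|A-ACA\|_2+\zeta .
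$$
We have $\|\hat AC\|\le1$ and $\|CA\|\le2$, so replacing $A$ by $\hat A$ changes the last norm by at most $4\|\hat A-A\|_2$. The eigenvalues of $\hat A-\hat AC\hat A$ lie between 0 and $\hat\lambda_i(1-q_i^2)+\min\{\hat\lambda_i,2\eta\}$. Hence
$$
\|\rho-\Theta\Theta^\dagger\|_2\le\Big(\sum_i\hat\lambda_i^2(1-q_i^2)^2\Big)^{1/2}+O(\zeta). \tag{9}
$$

For the variance, let $\Omega=\mathrm EX_t^\dagger X_t$. A click probability contains only the frequencies $0,\pm1$ in the phase of $w_x$, so $\mathrm E[X_t\otimes X_t]=0$. Split $\hat\mu-\Theta\Theta^\dagger$ into its parts linear and bilinear in the variables $X_t-\Theta$. These parts are orthogonal. Bounding centered second moments by uncentered ones gives
$$
\mathrm E\|\hat\mu-\Theta\Theta^\dagger\|_2^2\le\frac{2\,\mathrm{Tr}(\Omega\Theta^\dagger\Theta)}{N_2}+\frac{\mathrm{Tr}\,\Omega^2}{N_2(N_2-1)} . \tag{10}
$$
The matrix $B=F^\dagger\rho F$ is at most $\frac{\epsilon R}{d\alpha}\,\mathrm{diag}(b_i)$. Using (4) in dimension $m$, and then $m\le\epsilon^4R$, we obtain
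$$
\Omega=\frac{d^2m^2}{D\epsilon^2(1-\epsilon)^2}\,S\Big[\frac{(1-\epsilon)^2}{dm}I+\epsilon^2\frac{(\mathrm{Tr}B)I+B}{m(m+1)}\Big]S
\le\frac{(1+\epsilon)N}{(1-\epsilon)^2}\,\mathrm{diag}\Big(\omega_i+\frac{q_i^2}\alpha\Big).
$$
The terms $q_i^2/\alpha$ contribute $o(\sigma)$ to (10). Indeed, $\mathrm{Tr}\,\Theta^\dagger\Theta\le1$, $\sum_i\omega_i^2\le L$, and $\sum_iq_i^4\le\sum_i(\hat\lambda_ib_i)^{1/2}\le\sqrt{2\alpha}$.

Replacing $\rho$ by $\rho'$ shows that $\Theta^\dagger\Theta$ is within $\zeta$ of $C^{1/2}A^2C^{1/2}$ in Frobenius norm. By (7), the diagonal entries of the latter are at most $q_i^2\kappa_i$. So (10) is at most
$$
\sum_i\big(2\omega_iq_i^2\hat\lambda_i+\omega_i^2\big)+O(\sqrt\sigma\,\zeta)+o(\sigma). \tag{11}
$$

Add the square of (9) to (11), using the identity
$$
(1-q^2)^2+2q^3(1-q)+q^2(1-q)^2=1-q^2 .
$$
The conditional MSE is at most $L+O(\sqrt\sigma\,\zeta+\zeta^2)+o(\sigma)$. Since $\mathrm E\zeta^2=O(\epsilon\sigma)$, part 1 follows from (8). ∎

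***Optimality among adaptive measurements.*** The next inequality limits how much of a state can be captured by a subspace chosen from the data. It holds for finite $d$ and $N$. The proof combines an information bound of Gill–Massar type [3] with integration by parts as in the van Trees inequality. The vector field is modeled on the Stein–Haff identity [13].

**Lemma 2.** Let $\rho=U\,\mathrm{diag}(\boldsymbol\lambda)\,U^\dagger$ with $U$ Haar-random, and suppose $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)>0$. Let $\Pi$ be a projector of rank at most $m<d-r$, computed from the data of any adaptive protocol. Let $a$ be the leading $r\times r$ block of $U^\dagger\Pi U$. Then $T=\mathrm{Tr}[\Lambda^{-1}a(I-a)^{-1}]$ satisfies
$$
\sqrt{\mathrm ET}\le\frac{\sqrt{DN}}{d-r-m}+\sqrt{\frac{m\,\mathrm{Tr}\Lambda^{-1}}{d-r-m}} . \tag{12}
$$

*Proof.* Fix the seed. A transcript with observed POVM elements $E_1,\dots,E_N$ has likelihood $\mathcal L(U)=\prod_t\mathrm{Tr}(E_t\rho)$. For almost every $U$, every nonzero POVM element has positive probability. The matrix
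$$
\Xi=\sum_tU^\dagger\Big(\frac{E_t}{\mathrm{Tr}(E_t\rho)}-I\Big)U
$$
is then a sum of martingale differences. For any POVM $\{E_x\}$ with at most $D+1$ outcomes,
$$
\sum_x\frac{\mathrm{Tr}(E_x^2\rho)}{\mathrm{Tr}(E_x\rho)}-1\le\sum_x\|E_x\|-1\le\min\{D,d-1\}.
$$
Therefore
$$
\mathrm E\sum_{i,j}\lambda_i|\Xi_{ij}|^2\le DN . \tag{13}
$$
This is the only place where the number of outcomes is used, and $D=d-1$ is always admissible.

Consider the variations
$$
U\mapsto U\exp\begin{pmatrix}0&-Z^\dagger\\Z&0\end{pmatrix}.
$$
For $i\le r<j$, let $\partial_{ji}$ be the Wirtinger derivative in $Z_{ji}$ at $Z=0$. Haar invariance gives $\int\partial_{ji}f\,dU=0$ for smooth $f$. Direct differentiation gives $\partial_{ji}\mathcal L=(\lambda_i-\lambda_j)\Xi_{ij}\mathcal L$. Write
$$
U^\dagger\Pi U=\begin{pmatrix}a&h^\dagger\\h&c\end{pmatrix}.
$$
Then $h^\dagger h=a-a^2$. The first variations of $a$ and $h$ are $h^\dagger Z+Z^\dagger h$ and $cZ-Za$.

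For $\tau>0$, put
$$
g=((1+\tau)I-a)^{-1},\qquad\Phi=hg\Lambda^{-1},\qquad T_\tau=\mathrm{Tr}(ag\Lambda^{-1}).
$$
The part of the variation of $\Phi$ that is complex linear in $Z$ is
$$
(c+hgh^\dagger)Zg\Lambda^{-1}-Zag\Lambda^{-1}.
$$
We have $\mathrm{Tr}(c+hgh^\dagger)\le\mathrm{Tr}\,c+\mathrm{Tr}\,a\le m$ and $g\le I+ag$. Hence
$$
\sum_{j,i}\partial_{ji}\Phi_{ji}=\mathrm{Tr}(c+hgh^\dagger)\,\mathrm{Tr}(g\Lambda^{-1})-(d-r)T_\tau\le m\,\mathrm{Tr}\Lambda^{-1}-(d-r-m)T_\tau .
$$
Also, $gh^\dagger hg\le ag$ gives $\sum_{j,i}\lambda_i|\Phi_{ji}|^2\le T_\tau$.

Integrate $\sum_{j,i}\partial_{ji}(\mathcal L\Phi_{ji})$ over $U$ and sum over transcripts. Since $0\le\lambda_i-\lambda_j\le\lambda_i$, Cauchy–Schwarz and (13) yield
$$
(d-r-m)\,\mathrm ET_\tau\le m\,\mathrm{Tr}\Lambda^{-1}+\sqrt{DN\,\mathrm ET_\tau}.
$$
Solve this quadratic inequality and let $\tau\downarrow0$ by monotone convergence. The resulting bound on $\mathrm ET$ does not depend on the seed. ∎

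*Proof of part 2 of Theorem 1.* We may assume that $\hat\rho$ is a state. Fix $\delta>0$. Let $r$ count the eigenvalues $\lambda_i\ge\delta\sigma$, and let $\rho_r$ be the corresponding part of $\rho$. If $r=0$, then $V_\alpha(\boldsymbol\lambda)\le\delta\sigma$, so we may assume $r\ge1$.

Let $\Pi$ be the spectral projector of $\hat\rho$ for eigenvalues at least $\delta\sigma$. Both $r$ and the rank of $\Pi$ are at most $1/(\delta\sigma)=o(d)$, and $\mathrm{Tr}\Lambda^{-1}\le\alpha/\delta^2$. Lemma 2 gives $\mathrm ET\le(1+o(1))\alpha$.

Let $\mu_1\ge\dots\ge\mu_r$ be the eigenvalues of $Q=\Lambda^{1/2}a\Lambda^{1/2}$. Almost surely $T<\infty$, so $\Lambda-Q>0$. Lidskii's theorem [14] states that $(\lambda_i-\mu_i)_{i\le r}$ is majorized by the spectrum of $\Lambda-Q$. Since $1/x$ is convex, the nonnegative numbers $b_i=(\lambda_i-\mu_i)^{-1}-\lambda_i^{-1}$ satisfy
$$
\sum_ib_i\le\mathrm{Tr}(\Lambda-Q)^{-1}-\mathrm{Tr}\Lambda^{-1}=T,\qquad \ell(\lambda_i,b_i)=\lambda_i^2-\mu_i^2 .
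$$
Consequently
$$
\|\Pi\hat\rho\Pi-\rho_r\|_2^2\ge\|\rho_r\|_2^2-\|\Pi\rho_r\Pi\|_2^2=\sum_{i\le r}(\lambda_i^2-\mu_i^2)\ge V_T(\lambda_1,\dots,\lambda_r).
$$
The discarded parts of $\rho$ and $\hat\rho$ each have Frobenius norm at most $\sqrt{\delta\sigma}$. By Lemma 1(b),
$$
\|\hat\rho-\rho\|_2+3\sqrt{\delta\sigma}\ge V_T(\boldsymbol\lambda)^{1/2}.
$$
Take root mean squares and apply Lemma 1(a,c). The average MSE is at least $V_\alpha(\boldsymbol\lambda)-O(\sqrt\delta)\sigma-o(\sigma)$. Since $\delta$ is arbitrary, the proof is complete. ∎

***Comparison with fixed measurement sets.*** We now show that no choice of measurement set in the framework of [1] reaches $c_*$, even with a better estimator. Auxiliary letters are defined afresh in this section.

**Theorem 2.** Let $D=1$ and assume (2). For every deterministic list of rank-one tests $P_1,\dots,P_N$, with repetitions allowed, and every estimator,
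$$
\sup_\rho\mathrm E\,\mathrm{Tr}(\hat\rho-\rho)^2\ge\big(\sqrt{32/27}-o(1)\big)\frac d{\sqrt N}.
$$

The ratio of the required numbers of copies is therefore asymptotically at least $32/(27c_*^2)>1.91$.

The proof reduces the tests to Gaussian observations. Let $\Sigma$ be a state with $\|\Sigma\|=O(1/d)$. Let $G$ be a $d\times r$ matrix of independent standard complex Gaussians, with $r=o(d)$. Put $H=GG^\dagger$ and $S=\Sigma^{1/2}H\Sigma^{1/2}/r$. Write $\mathrm{mmse}(S|y)=\mathrm E\|S-\mathrm E[S|y]\|_2^2$.

The value in the next lemma is familiar from the spiked Wigner model [15]. Our proof uses a Hermite expansion in the noise, in the spirit of [16], and a crossing estimate of the kind developed in [17].

**Lemma 3.** Let $y_a=\mathrm{Tr}(B_aH)+\gamma_a$, with Hermitian $B_a$ and independent standard normal $\gamma_a$. Suppose that $\sum_aB_a^2\le\beta I$ for a fixed $\beta>1$, and that $\sum_a|\mathrm{Tr}B_aM|^2\le v\|M\|_2^2$ for all $M$, where $v\to0$. Then
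$$
\mathrm{mmse}(S|y)\ge\big(2\beta^{-1}-\beta^{-2}-o(1)\big)/r .
$$

*Proof.* Let $K=(d\Sigma)^{1/2}$. With colons denoting Wick (Hermite) products, define
$$
T_{ij}=\sum_{a_1,\dots,a_{i+j}}{:}\gamma_{a_1}\cdots\gamma_{a_{i+j}}{:}\;KB_{a_1}\cdots B_{a_i}HB_{a_{i+1}}\cdots B_{a_{i+j}}K .
$$
Let $T^0_{ij}$ be the same expression with $I$ in place of $H$. Note that $T_{00}=drS$.

Put $x_a=\mathrm{Tr}(B_aH)$. For bounded $f$, let $\varphi(x)=\mathrm E_\gamma f(x+\gamma)$. Gaussian integration by parts, in $\gamma$ and in $G$ respectively, gives
$$
\mathrm E_\gamma[f(x+\gamma)\,{:}\gamma_{a_1}\cdots\gamma_{a_p}{:}]=\partial_{a_1}\cdots\partial_{a_p}\varphi,\qquad
\mathrm E[H\varphi]=r\,\mathrm E[\varphi]\,I+\sum_a\mathrm E[B_aH\,\partial_a\varphi].
$$
The second identity also holds with $HB_a$ in place of $B_aH$, and for every derivative of $\varphi$. Thus
$$
\mathrm E[T_{ij}|y]=\mathrm E[T_{i+1,j}+rT^0_{ij}|y]=\mathrm E[T_{i,j+1}+rT^0_{ij}|y]. \tag{14}
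$$

We next estimate the inner products $\mathrm E\,\mathrm{Tr}(T_{ij}^\dagger T_{kl})$ for fixed indices. Let $W_1,W_2,\dots$ be independent copies of $W=\sum_a\gamma_aB_a$. The noncommutative Khintchine inequality [18] gives $\mathrm E\,\mathrm{Tr}W^{2p}\le(2p-1)!!\,\beta^pd$. By Hölder's inequality, every fixed word in $K$ and the $W_s$ has expected squared Frobenius norm $O(d)$.

By Wick orthogonality, the inner product vanishes unless $i+j=k+l=p$. In that case, averaging over $G$ gives
$$
\sum_{\pi\in\mathfrak S_p}\mathrm E\big[r^2\,\mathrm{Tr}(LL')+r\,\mathrm{Tr}L\,\mathrm{Tr}L'\big],
$$
where
$$
L=W_i\cdots W_1K^2W_{\pi(1)}\cdots W_{\pi(k)},\qquad L'=W_{\pi(k+1)}\cdots W_{\pi(p)}K^2W_p\cdots W_{i+1}.
$$
The first term is $O(r^2d)=o(rd^2)$. The same expansion gives $\mathrm E\|rT^0_{ij}\|_2^2=o(rd^2)$. For the second term there are three cases.

(i) Some $W_s$ occurs in both $L$ and $L'$. Since $\mathrm E|\mathrm{Tr}W_sM|^2\le v\|M\|_2^2$, Cauchy–Schwarz gives $\mathrm E[\mathrm{Tr}L\,\mathrm{Tr}L']=O(vd)$. Outside this case, $(i,j)=(k,l)$ and the two traces are independent.

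(ii) No $W_s$ is shared and $\pi$ is the identity. Then $0\le\mathrm E\,\mathrm{Tr}L\;\mathrm E\,\mathrm{Tr}L'\le\beta^pd^2$.

(iii) No $W_s$ is shared and $\pi$ is not the identity. Then one trace has the crossing form $\mathrm{Tr}(WA_1W'A_2WA_3W'A_4)$, with the $A_s$ independent of $W$ and $W'$. The map $\mathcal S(M)=\sum_aB_aMB_a$ has squared Hilbert–Schmidt norm $\sum_{a,b}(\mathrm{Tr}B_aB_b)^2\le v\beta d$. Hence
$$
\sum_b\|\mathcal S(A_1B_bA_2)\|_2^2\le v^2\beta d\,\|A_1\|^2\|A_2\|^2 .
$$
By Cauchy–Schwarz, the average of the trace over $W,W'$ satisfies
$$
\Big|\sum_b\mathrm{Tr}[\mathcal S(A_1B_bA_2)A_3B_bA_4]\Big|\le v\beta d\prod_s\|A_s\|.
$$
Clip the eigenvalues of the remaining $W_s$ at $\pm v^{-1/(4p)}$. By the moment bound and Hölder's inequality, this changes the expected trace by $o(d)$. After clipping, the last bound is $O(\sqrt v\,d)$. So $\mathrm E\,\mathrm{Tr}L\;\mathrm E\,\mathrm{Tr}L'=o(d^2)$.

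Now fix $n$, and let $T=\sum_{i,j<n}\beta^{-i-j}T_{ij}$ and $\Gamma=(\sum_{i<n}\beta^{-i})^2$. We have shown that $\mathrm E\|T\|_2^2\le(\Gamma+o(1))rd^2$. By (14), $\mathrm E[T|y]$ equals $\Gamma dr\,\mathrm E[S|y]$ up to a term with mean square $o(rd^2)$. Therefore
$$
\mathrm E\|\mathrm E[S|y]\|_2^2\le(\Gamma^{-1}+o(1))/r .
$$
Since $\mathrm E\|S\|_2^2\ge1/r$, and $\Gamma^{-1}\to(1-1/\beta)^2$ as $n\to\infty$, the lemma follows. ∎

*Proof of Theorem 2.* Fix $\delta>0$. Take $r=\lceil\sqrt{2\alpha/3}\rceil$, and let $\Sigma$ be the state proportional to $[(d/N)\sum_tP_t+\delta I]^{-1}$. This inverse has trace at least $d/(1+\delta)$, so
$$
\|\Sigma\|\le\frac{1+\delta}{\delta d},\qquad\sum_t\Sigma^{1/2}P_t\Sigma^{1/2}\le(1+\delta)\alpha I .
$$
Use the prior $\rho=S/\mathrm{Tr}S$. Put $p_t=\mathrm{Tr}(P_t\Sigma)$, so that $p_t=O(1/d)$ and $\sum_tp_t=O(dr^2)$. Write
$$
\mathrm{Tr}(P_tS)=p_t(1+e_t),\qquad \mathrm{Tr}(P_t\rho)=p_t(1+e_t').
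$$
The variable $1+e_t$ is an average of $r$ independent unit exponentials. The trace $\mathrm{Tr}S$ is a convex combination of independent such averages with weights $O(1/d)$, and its negative moments are bounded by Jensen's inequality. Thus, in $L^4$, $e_t$ is $O(r^{-1/2})$, while $e_t'-e_t$ and $\|\rho-S\|_2$ are $O((dr)^{-1/2})$. It therefore suffices to bound $\mathrm{mmse}(S|X)$, where $X=(X_t)$ are the test outcomes.

We use two facts about Gaussian channels [19]. Let $m(s)$ be the minimum MSE for a random vector $\xi$ with finite moments, observed as $\sqrt s\,\xi$ plus standard Gaussian noise. The mutual information is then $\frac12\int_0^sm(u)\,du$. For scalar $\xi$, $-m'(s)$ is the mean square of the conditional variance, and so is at most $\mathrm E\xi^4$.

Following the channel-universality method [20], compare $X_t$ with $y_t=\sqrt{p_t}(1+e_t)+\gamma_t$. Let $\mathcal D$ be any data independent of $X_t$ and $y_t$ given $G$. The function $\psi(x)=(1+x)\ln(1+x)-x$ satisfies $0\le\psi(x)\le x^2$ and $|\psi(x)-x^2/2|\le|x|^3$ for $x\ge-1$. A click contributes
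$$
p_t\,\mathrm E\big[\psi(e_t')-\psi(\mathrm E[e_t'|\mathcal D])\big]
$$
to $I(G;X_t|\mathcal D)$, and the other outcome contributes $O(p_t^2/r)$. Together with the two Gaussian facts, this shows that $I(G;X_t|\mathcal D)$ and $I(G;y_t|\mathcal D)$ both equal
$$
\tfrac12p_t\,\mathrm E\,\mathrm{Var}(e_t|\mathcal D)+O(p_tr^{-3/2}).
$$
Replacing the tests one at a time therefore changes the total information by $O(d\sqrt r)$. This remains true in the presence of conditionally independent side data.

The variables $y_t$ have the form in Lemma 3, with
$$
B_t=\frac{\Sigma^{1/2}P_t\Sigma^{1/2}}{r\sqrt{p_t}},\qquad \sum_tB_t^2\le\tfrac32(1+\delta)I .
$$
Rotate the vector $y$ so that the matrices $B_a$ become mutually orthogonal. This preserves $\sum_aB_a^2$. Discard the coordinates with $\|B_a\|_2^2>r^{-1/2}$, and call the rest $y'$. A discarded coordinate carries information at most
$$
\tfrac12\ln(1+r\|B_a\|_2^2)\le r^{3/4}\|B_a\|_2^2 ,
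$$
so the total loss is $O(dr^{3/4})$.

Finally, introduce an observation $Z$ of $\sqrt s\,S$, with $s=\delta^2\alpha d$ and standard Gaussian noise in an orthonormal Hermitian basis. Applying the comparison with and without $Z$ gives
$$
\tfrac s2\,\mathrm{mmse}(S|X)\ge I(G;Z|X)=I(G;Z|y')+o(dr)\ge\tfrac s2\,\mathrm{mmse}(S|y',Z)-o(dr).
$$
The coordinates of $Z$ add $s\Sigma/r^2$ to $\sum_aB_a^2$. Hence Lemma 3 applies to $(y',Z)$ with $\beta=\frac32(1+\delta)^2$ and $v=r^{-1/2}+O(1/d)$. Since $dr/s=O(1/r)$, we obtain
$$
\mathrm{mmse}(S|X)\ge(2\beta^{-1}-\beta^{-2}-o(1))/r .
$$
Letting $\delta\to0$ gives the constant $\frac89\sqrt{3/2}=\sqrt{32/27}$. ∎

***Discussions and conclusions.*** The second round tests vectors with much larger click probability than a typical vector. Its measurement set is therefore far from the balanced sets that minimize (1). Theorem 2 shows that the gain cannot be obtained by fixing an unbalanced set in advance. That theorem concerns deterministic lists, while our protocol uses both randomness and feedback.

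The results are asymptotic in $d$. The error $o(\sigma)$ is negligible against the minimax risk, but not against the risk of much easier states, such as pure states. We have not determined the constants at the endpoints $DN\asymp d^2$ and $DN\asymp d^4$. For measurements with order $d$ or more outcomes, we prove the lower bound $(c_*-o(1))\sqrt{d/N}$ for $d\ll N\ll d^3$, and do not claim that it is attained.

To summarize, the worst-case MSE studied in [1] has minimum $(c_*+o(1))\,d/\sqrt N$ throughout $d^2\ll N\ll d^4$. One update of the measurement set suffices to reach it, and further adaptivity gives no improvement at leading order.
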